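# BACKWARD-FORWARD DYNAMIC PROGRAMMING WITH ADDITIVE COSTS: A NECESSARY AND SUFFICIENT COMMUTATIVITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward-forward theorem of Verdú and Poor gives sufficient conditions under which all the problems obtained by fixing one decision of a sequential problem can be solved from a cost-to-arrive and a cost-to-go. We give a necessary and sufficient condition for finite-state systems with additive real costs, and for any family of locally Lipschitz stage operators that commute with the addition of constants. If all the operators commute with one exponential mean (possibly the arithmetic mean, the maximum or the minimum), then $k$ numbers summarize the past of every $k$-state system. Otherwise, for every $n$, some two-state system needs more than $n/3$ numbers in any continuous summary of its first $n$ stages. With $k$ states and long horizons, order $kn$ numbers are needed in the worst case. Monotonicity, smoothness and associativity are not assumed. For finitely many monotone piecewise affine operators, a finite control set and at least three states, the same condition decides whether the worst-case cost in the algebraic computation tree model is linear or quadratic in the horizon.

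**Key words.** backward-forward dynamic programming, commutativity of operators, cost-to-arrive function, semirings, lower bounds

**AMS(MOS) subject classifications.** 90C39, 90C40, 39B22, 68Q17

## 1. Introduction

Fixing one decision at a time in a sequential problem with $N$ stages produces a collection of related problems. Solving them separately takes a number of steps quadratic in $N$. Verdú and Poor [1, Thm. 4.1] showed that one forward and one backward recursion suffice if the objective is decomposable in both directions, the stage operators commute with the generating operators, and the stage operators commute with one another. The algorithm of Bahl, Cocke, Jelinek and Raviv [2] is an instance. The axioms of Shenoy and Shafer [3] and the generalized distributive law of Aji and McEliece [4] extend the method to trees, and Rosas, Hyland and Polani [5] have recently given general conditions for the backward recursion. All of these are sufficient conditions.

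The converse statements known to us concern a prescribed recursion or algebraic identity. Ravanbakhsh and Greiner [6] show that a direct use of the distributive law with two marginalization operations requires those operations to commute. Mensch and Blondel [7, Prop. 2] show that, among separable regularizers of the maximum, only entropy makes the smoothed recursion agree with the smoothed global optimum. Exponential means are also singled out in the theory of functional equations [8], of time-consistent risk measures [9], and of statistics that can be optimized by dynamic programming [10]. Xu [11] bounds the dimension of continuous recursive encoders for weighted sums of rewards. These results leave open whether other stage operators admit a backward-forward solution with a different or larger cost-to-arrive.

In this paper we settle that question for additive real costs and locally Lipschitz operators, when the solution is required to exist for all finite-state systems. The cost-to-arrive may be any continuous function of the past costs. It need not be indexed by states or computed recursively, and it may be combined with the future data in any way. Only two behaviors occur: its dimension is at most the number of states, or it grows linearly with the horizon. The operators in the first case are the familiar semiring-linear ones. What is new is that a bound on dimension alone forces this form, and that no intermediate growth rate exists.

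Several tools come from elsewhere. The Borsuk–Ulam argument is that of nonlinear widths [12]. Jacobian ranks measure information transfer in [13], and the effect of an extra layer on such a rank is studied for ReLU networks in [14]. The link between translates and exponential polynomials is classical [15]. The folding construction of §4.2 is adapted from depth separation for neural networks [16].

In §2 we set up the model, state the main theorem and prove its direct part. The converse is proved in §3. In §4 we apply it to several classes of problems and derive the quadratic lower bound. Finally, §5 discusses discontinuous summaries and special systems.

## 2. Finite-horizon operator model with additive costs

**Glossary of notation.**

- $S=\{1,\dots,k\}$: state space.
- $U$: control set, nonempty and possibly infinite.
- $\ell^\infty(U)$: bounded real functions on $U$, with the supremum norm.
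- $\mathcal V$: nonempty family of stage operators $V:\ell^\infty(U)\to\mathbb R$.
- $1_I$: indicator of the set $I$.
- $M_\theta$: the exponential mean $M_\theta(a,b)=\theta^{-1}\log\frac{e^{\theta a}+e^{\theta b}}2$, with $M_0(a,b)=(a+b)/2$, $M_\infty=\max$ and $M_{-\infty}=\min$. It acts pointwise on functions.

Two conditions are imposed throughout on every $V\in\mathcal V$.

**A1.** *Commutativity with additive costs.* $V(q+c)=V(q)+c$ for all constants $c$.

**A2.** *Regularity.* $V$ is locally Lipschitz.

Condition A1 is the backward commutativity condition of [1], specialized to additive costs. A monotone operator satisfying A1 is 1-Lipschitz, so A2 holds for all such operators.

A *system* of horizon $N$ consists of an initial state $x_0$, operators $V_1,\dots,V_N\in\mathcal V$, and transition maps $f_i:S\times U\to S$. Its states evolve by $x_i=f_i(x_{i-1},u_i)$. Given bounded costs $g_i:S\times U\to\mathbb R$ and a terminal cost $L_N\in\mathbb R^S$, the goal is to find, for every $i$ and $u$,

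$$Z_i(u)=V_1\cdots V_{i-1}V_{i+1}\cdots V_N\Big[\sum_{j=1}^N g_j(x_{j-1},u_j)+L_N(x_N)\Big]_{u_i=u}, \tag{1}$$

where $V_j$ acts on the variable $u_j$. Put

$$T_iL(x)=V_i\big(g_i(x,\cdot)+L(f_i(x,\cdot))\big),\qquad B_i=T_{i+1}\cdots T_NL_N,\qquad \Phi_n(L)=(T_1\cdots T_nL)(x_0).$$

By A1,

$$Z_{n+1}(u)=\Phi_n\big(g_{n+1}(\cdot,u)+B_{n+1}(f_{n+1}(\cdot,u))\big). \tag{2}$$

The cost-to-go $B_{n+1}$ always consists of $k$ numbers. The issue is how many numbers are needed to describe $\Phi_n$.

**Definition.** A *summary of dimension $m$* of the first $n$ stages of a system is a continuous map $F:(g_1,\dots,g_n)\mapsto\mathbb R^m$ whose value determines the function $\Phi_n$. Let $m(n,k)$ be the least $m$ such that the first $n$ stages of every $k$-state system have a summary of dimension $m$. If there is no such $m$, put $m(n,k)=\infty$.

The argument of $\Phi_n$ in (2) can be any element of $\mathbb R^S$. Hence a continuous $F$ is a summary exactly when $Z_{n+1}$ can always be recovered from $F$ and the data of the later stages. The map $F$ may depend on the system.

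**M.** *Commutativity with a common mean.* There is $\theta\in[-\infty,\infty]$ such that

$$V(M_\theta(q,q'))=M_\theta(V(q),V(q'))\qquad\text{for all }V\in\mathcal V\text{ and }q,q'\in\ell^\infty(U).$$

**Theorem 2.1.** *Suppose that A1 and A2 hold, and let $k\ge2$.*

(a) *If M holds, then $m(n,k)\le k$ for all $n$, and the summaries can be computed by a forward recursion.*

(b) *If M fails, then*

$$m(n,k)\ge\lfloor n/3\rfloor+1\qquad\text{for all }n\ge1, \tag{3}$$

$$m(n,k)\ge\lfloor k/2\rfloor\,\Big\lfloor\frac{n-\lceil\log_2k\rceil}{3}\Big\rfloor\qquad\text{for all }n\ge\lceil\log_2k\rceil. \tag{4}$$

*Proof of* (a). Let $\Psi:\mathbb R^S\to\mathbb R$ be continuous and commute with $M_\theta$ and with the addition of constants. We claim that it has one of the forms

$$\begin{aligned}
e^{\theta\Psi(L)}&=\textstyle\sum_xF(x)e^{\theta L(x)},\quad F(x)\ge0, &&0<|\theta|<\infty,\\
\Psi(L)&=F(0)+\textstyle\sum_xF(x)L(x),\quad \sum_xF(x)=1, &&\theta=0,\\
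\Psi(L)&=\max_x\,(F(x)+L(x)),\quad F(x)\in[-\infty,\infty), &&\theta=\infty,
\end{aligned} \tag{5}$$

where $x$ runs over $S$, and with the dual form for $\theta=-\infty$.

In the first case, $e^{\theta\Psi}$ is a continuous, midpoint-affine, positive and homogeneous function of $e^{\theta L}$. In the second, $\Psi$ is continuous and midpoint-affine. In the third, $\Psi$ is monotone, and $L=\max_x(L(x)-R1_{S\setminus\{x\}})$ for large $R$. This gives (5) with $F(x)=\lim_{R\to\infty}\Psi(-R1_{S\setminus\{x\}})$.

Under M, the claim applies to $\Phi_n$ and to each component of $T_i$. Substitution in $\Phi_n=\Phi_{n-1}\circ T_n$ gives the coefficients of $\Phi_n$ as a vector-matrix product, which is the forward recursion. There are at most $k$ free coefficients.

It remains to check continuity in the costs. For finite $\theta$, the coefficients are fixed linear combinations of finitely many values of $e^{\theta\Phi_n}$ or of $\Phi_n$. For infinite $\theta$, the operators are monotone, so $\Phi_n(L)$ is Lipschitz in the costs uniformly in $L$. Each coefficient is then either identically infinite, and can be omitted, or finite and continuous. ∎

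**Corollary.** *Suppose that A1 and A2 hold and that $m(n,2)\le n/3$ for a single $n\ge1$. Then M holds. If $U$ is finite, any two operators of $\mathcal V$ commute.*

*Proof.* The first assertion follows from (3). For finite $U$, all the operators have the form (5) on $\mathbb R^U$ with the same $\theta$, and such operators commute. ∎

Within the additive-cost model, Theorem 2.1 improves [1, Thm. 4.1] in three respects.

(i) Its condition is necessary as well as sufficient. Forward decomposability is a conclusion here, and for finite $U$ the commutation of the stage operators is shown to be unavoidable.

(ii) For infinite $U$ it covers operators that do not commute. On $U=\mathbb N$, the operator $\limsup$ satisfies M with $\theta=\infty$. Yet its two iterates on $1_{\{u<u'\}}$ are $1$ and $0$.

(iii) It gives the exact order of the loss when the condition fails. For finite $U$, the list of all past costs is a summary of dimension $k|U|n$. By (4), for fixed $U$ and $n\ge2\lceil\log_2k\rceil+6$, no summary improves on this list by more than a constant factor in the worst case.

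## 3. Necessity of the commutativity condition

We show that, unless M holds, three more stages can always raise a certain Jacobian rank.

We use the following facts about a locally Lipschitz function $\tau:\mathbb R\to\mathbb R$. They follow from Rademacher's theorem and the area formula [17, Ch. 3].

**L1.** $\tau$ is differentiable a.e. It maps null sets, and also the set $\{\tau'=0\}$, to null sets.

**L2.** If $Z$ is null, then $\tau'=0$ a.e. on $\tau^{-1}(Z)$.

### 3.1. Sections and two-state chains

A *section* is a function

$$\varphi(t)=V(q+t1_I),\qquad V\in\mathcal V,\quad q\in\ell^\infty(U),\quad I\subset U.$$

It is *trivial* if $\varphi(t)$ or $t-\varphi(t)$ is constant. By A1, $\varphi^*(t)=t+\varphi(-t)$ is the section belonging to $U\setminus I$. Each section defines two *gates* on $\mathbb R^2$:

$$G^1_\varphi(y,z)=(y+\varphi(z-y),\,z),\qquad G^2_\varphi(y,z)=(y,\,y+\varphi(z-y)).$$

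Each gate is the operator $T_i$ of a two-state stage. The state whose value is kept has a self-loop with cost $-V(0)$. The other state has cost $q$, and moves to state 2 if $u\in I$ and to state 1 otherwise.

A *chain* is a finite composition of gates, translations of $\mathbb R^2$, and exchanges $(y,z)\mapsto(z,y)$. Its *length* is the number of gates. We insert a translation, possibly zero, at both ends and between any two consecutive maps. Translations can be absorbed in the costs and exchanges in the transitions, and a stage with only self-loops of cost $-V(0)$ is idle. Thus, for $n\ge1$, the second output of a chain of length at most $n$ is the function $\Phi_n$ of a two-state system. The costs of this system depend affinely on the translation vectors.

Chains commute with adding a constant to both coordinates, so we feed them the inputs $(0,t)$. Denote the output by $(\alpha(t),\beta(t))$, and call $\tau=\beta-\alpha$ the *gap*. A chain is *regular* if, for a.e. $t$, each of its sections is differentiable at the point where it is evaluated. At such $t$ the output is differentiable in the translation vectors.

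A *variation* of a regular chain is the derivative $t\mapsto(a(t),b(t))$ of its output in a fixed direction in the space of translation vectors. Variations are measurable and locally bounded. The *rank* of the chain on an interval $J$ is the dimension of the space of second components $b$, modulo equality a.e. on $J$. All intervals denoted by $J$ or $K$ are compact and nondegenerate.

Let $\rho(n)$ be the largest $d$ with the following property: for every $\delta>0$, some regular chain of length at most $n$ has rank at least $d$ on some interval shorter than $\delta$. Then $\rho$ is nondecreasing and $1\le\rho(n)\le2n+2$.

**Lemma 3.1.** *For $n\ge1$ and $k\ge2$, $m(n,k)\ge\rho(n)$.*

*Proof.* Put $d=\rho(n)$, and take a regular chain with variations whose second components $b_1,\dots,b_d$ are independent. There are points of differentiability $t_1,\dots,t_d$ with $\det(b_i(t_j))\ne0$. Perturb the translations in the corresponding $d$ directions, with coefficients $\xi\in\mathbb R^d$, and put

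$$\Gamma(\xi)=\big(\beta_\xi(t_1),\dots,\beta_\xi(t_d)\big). \tag{6}$$

The map $\Gamma$ is continuous and has an invertible derivative at $0$. Therefore $\Gamma(\xi)\ne\Gamma(-\xi)$ on a small sphere centered at $0$. By the Borsuk–Ulam theorem, any continuous map from that sphere to $\mathbb R^m$ with $m<d$ identifies two antipodal points. Such a map cannot determine $\Gamma$. If $k>2$, the other states are left idle. ∎

The main step is the following.

**Proposition 3.2.** *If $\rho(n+3)=\rho(n)$ for some $n\ge0$, then M holds.*

### 3.2. Consequences of a stationary rank

Until the end of §3.3, assume that $\rho(n+3)=\rho(n)=d$. There is then $\delta_0>0$ such that no regular chain of length at most $n+3$ has rank greater than $d$ on an interval shorter than $\delta_0$. Such intervals will be called *short*.

A *probe* consists of a regular chain $D$ of length at most $n$, an interval $J$, and second components $e_1,\dots,e_d$ of variations of $D$ that are independent on $J$. Probes exist with $|J|$ arbitrarily small. Let $w(t)$ be the derivative in $t$ of the second output of $D$.

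We may and do require that $w\ne0$ on a subset of $J$ of positive measure. Indeed, placing an exchange before $D$ replaces $J$, $e_i(t)$ and $w(t)$ by $-J$, $e_i(-t)$ and $1-w(-t)$.

**Lemma 3.3.** *Let $C$ be a regular chain of length at most $3$ whose gap $\tau$ is nonconstant on a short interval $K$. Let $(a,b)$ be a variation of $C$. Take a probe with $|J|<|\tau(K)|$, and let $\Sigma$ be the open interval of all $s$ with $J\subset\operatorname{int}\tau(K)+s$.*

(a) *For a.e. $s\in\Sigma$ there are numbers $c_i(s)$ such that*

$$(1-w(\tau+s))\,a+w(\tau+s)\,b=\sum_{i=1}^dc_i(s)\,e_i(\tau+s)\qquad\text{a.e. on }K. \tag{7}$$

(b) *Let $\eta(u)$ be the least preimage in $K$ of $u\in\tau(K)$, and put*

$$\Lambda(v,s)=(1-w(v))\,a(\eta(v-s))+w(v)\,b(\eta(v-s)).$$

*For a.e. $v\in J$, the function $\Lambda(v,\cdot)$ lies in a fixed subspace of $L^\infty(\Sigma)$ of dimension at most $d$.*

*Proof.* Apply $C$, add $s$ to the second coordinate, and then apply $D$. By Fubini's theorem this chain is regular for a.e. $s$. The left side of (7) and the functions $e_i(\tau+s)$ are second components of its variations.

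The functions $e_i(\tau+s)$ are independent on $K$. Indeed, by L1, a relation holding a.e. on $K$ yields a relation among the $e_i$ a.e. on $\tau(K)+s\supset J$. Since the rank on $K$ is at most $d$, part (a) follows.

The map $\eta$ is Borel. By L1, we may put $t=\eta(v-s)$ in (7) for a.e. $v\in J$. This gives $\Lambda(v,s)=\sum_i c_i(s)e_i(v)$. Integration against a basis dual to the $e_i$ in $L^2(J)$ shows that the $c_i$ are bounded and measurable. Part (b) now follows from Fubini's theorem. ∎

### 3.3. Classification of the sections

A section is a *switch* if $\varphi'\in\{0,1\}$ a.e. It is a *$0$-section* if it is affine with slope different from $0$ and $1$. For real $\theta\ne0$, it is a *$\theta$-section* if

$$e^{\theta\varphi(t)}=c+c'e^{\theta t},\qquad c,c'>0. \tag{8}$$

The $\theta$-sections with $\theta\in\mathbb R$ will be called *smooth*. For a smooth section, $\varphi'$ and $1-\varphi'$ are bounded and never vanish.

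**Lemma 3.4.** *Every section is a switch or is smooth.*

*Proof. Step 1.* Let $K$ be short. We show that there is an exponential polynomial $P$, that is, a finite sum of terms $c\,u^je^{\lambda u}$, such that

$$\varphi'(t)=P(\varphi(t))\qquad\text{a.e. on }K\cap\{\varphi'\ne0\}. \tag{9}$$

We may assume that $\varphi(K)=[u_-,u_+]$ is nondegenerate. Apply Lemma 3.3 to $C=G^2_\varphi$ and the variation $(0,\varphi')$, and put $\gamma=\varphi'\circ\eta$.

By part (b), there is a set $E\subset J\cap\{w\ne0\}$ of positive measure such that the functions $s\mapsto\gamma(v-s)$, $v\in E$, span a finite-dimensional space of distributions on $\Sigma$. After discarding countably many points, $E$ has no isolated points. Difference quotients in $v$ along $E$ then show that this space is closed under $d/ds$. Its elements therefore solve a linear differential equation with constant coefficients, and so are exponential polynomials.

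For $v\in J$, the interval $v-\Sigma$ contains $(u_-+|J|,\,u_+-|J|)$. Letting $|J|\to0$, we obtain a single exponential polynomial $P$ with $\gamma=P$ a.e. on $\varphi(K)$.

We must still account for preimages other than $\eta$. Compare (7) at $t$ with (7) at $\eta(\varphi(t))$. By L1 and L2, for a.e. $s\in\Sigma$,

$$w(\varphi(t)+s)\,\big[\varphi'(t)-P(\varphi(t))\big]=0\qquad\text{a.e. on }K\cap\{\varphi'\ne0\}.$$

If $\varphi(t)\in(u_-+|J|,\,u_+-|J|)$, then $\varphi(t)+\Sigma\supset J$. The first factor is then nonzero for a set of $s$ of positive measure. Fubini's theorem gives the equality in (9) for almost all such $t$. Letting $|J|\to0$, and applying L2 to the two endpoints $u_\pm$, proves (9).

*Step 2.* Step 1, applied to $\varphi^*$ on $-K$, gives an exponential polynomial $\tilde P$ with

$$1-\varphi'(t)=\tilde P(\varphi(t)-t)\qquad\text{a.e. on }K\cap\{\varphi'\ne1\}. \tag{10}$$

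Suppose that $\varphi'=1$ on a subset of $K$ of positive measure. By (9) and L2, $P=1$ on a set that is not null. Hence $P\equiv1$, and $\varphi'\in\{0,1\}$ a.e. on $K$. The same conclusion follows from (10) if $\varphi'=0$ on a subset of positive measure.

In the remaining case, $\varphi'\notin\{0,1\}$ a.e. on $K$. Then $\varphi$ solves $\varphi'=P(\varphi)$ on $K$, so it is analytic in the interior of $K$, and (10) holds throughout that interior.

Overlapping short intervals must fall under the same alternative. Thus either $\varphi$ is a switch, or it is analytic on $\mathbb R$ and satisfies the equalities in (9) and (10) everywhere, with $P\not\equiv0$ and $P\not\equiv1$.

*Step 3.* In the latter case, choose a point where $\varphi'\neq0$, and put $v(u)=u-\varphi^{-1}(u)$ near its image. Then

$$v'(u)=1-\frac1{P(u)},\qquad \tilde P(v(u))=1-P(u).$$

The first equation continues $v$ analytically along every complex path that avoids the zeros of $P$. The second equation persists along the path, because $P$ and $\tilde P$ are entire.

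Suppose that $1-P$ has a complex zero $u_1$ of order $r\ge1$, and continue $v$ to $u_1$. By the first equation, $v-v(u_1)$ vanishes there to order $r+1$. Since $\tilde P(v(u_1))=0$, the second equation makes $1-P$ vanish to order at least $r+1$. This is a contradiction.

Hence $1-P$ is an entire function of exponential type without zeros. By Hadamard's theorem, $1-P(u)=ce^{-\theta u}$ with $c\ne0$. Both constants are real, because $P$ is real on an interval.

If $\theta=0$, then $\varphi$ is a $0$-section. Otherwise, integrating $\varphi'=1-ce^{-\theta\varphi}$ gives $e^{\theta\varphi}=c+c'e^{\theta t}$. Here $c'\neq0$ because $\varphi$ is not constant, and positivity for all $t$ forces $c,c'>0$. ∎

**Lemma 3.5.** *All smooth sections have the same parameter $\theta$.*

*Proof.* Let $\varphi$ satisfy (8) with $\theta\ne0$. We first prove a claim.

*Suppose that a chain of at most two smooth gates, with gap $\tau_0$, has a variation $e^{\kappa\tau_0}(a_0,b_0)$, where $\kappa,a_0,b_0$ are real constants and $a_0\ne0$. Then $\kappa/\theta$ is a nonnegative integer.*

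Follow this chain by $G^2_\varphi$. The new gap $u=\varphi(\tau_0)$ is strictly monotone in $t$. By (8), the variation becomes

$$\Big(\frac{e^{\theta u}-c}{c'}\Big)^{\kappa/\theta}\Big(a_0,\ a_0+(b_0-a_0)(1-ce^{-\theta u})\Big).$$

Define $u_0$ by $e^{\theta u_0}=c$. In Lemma 3.3(b) we then have, with $u=v-s$,

$$\Lambda(v,s)=\Big(\frac{e^{\theta u}-c}{c'}\Big)^{\kappa/\theta}\Big[a_0+w(v)(b_0-a_0)(1-ce^{-\theta u})\Big].$$

As a function of $s$, this is analytic on the half-line $\theta(v-s-u_0)>0$, which contains $\Sigma$. At the endpoint $s=v-u_0$ the bracket equals $a_0\ne0$. So, unless $\kappa/\theta$ is a nonnegative integer, $\Lambda(v,\cdot)$ has no analytic extension across that endpoint.

In that event the functions $\Lambda(v,\cdot)$, for distinct $v$, are linearly independent on $\Sigma$. Indeed, a relation with nonzero coefficients would extend to the intersection of the half-lines, and exactly one term is singular at the endpoint of that intersection. This contradicts Lemma 3.3(b) and proves the claim.

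Now let $\chi$ be a $\theta'$-section with $\theta'\ne0$. The gate $G^1_\chi$ has gap $\tau_0=t-\chi(t)$. Translating its second input by $1$ and its second output by $-1$ gives the variation $(\chi',0)$. By (8), this is a nonzero multiple of $e^{\theta'\tau_0}(1,0)$. Thus $\theta'/\theta$ is a positive integer. By symmetry so is $\theta/\theta'$, and hence $\theta'=\theta$.

Finally, let $\chi$ be a $0$-section of slope $\lambda$. The chain consisting of $G^1_\varphi$ followed by $G^2_\chi$ has a variation proportional to $e^{\theta\tau_0/\lambda}(1,1-\lambda)$. After an additional exchange, it has one proportional to $e^{-\theta\tau_0/\lambda}(1-\lambda,1)$, where $\tau_0$ now denotes the new gap. The claim makes both $1/\lambda$ and $-1/\lambda$ nonnegative, which is impossible. ∎

**Lemma 3.6.** *If there is a nontrivial switch, then every section is a switch, and the sections are either all convex or all concave.*

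*Proof.* We first observe that no regular chain of length at most $3$ can have a variation $(a,b)$ with the following three properties on a short interval $K$:

1. the gap $\tau$ is nonconstant on $K$;
2. $(a,b)=0$ a.e. on $K\cap\{\tau'\ne0\}$;
3. $a=b\ne0$ on a subset of $K$ of positive measure.

Indeed, properties 1 and 2, together with (7) and L1, give $\sum_i c_i(s)e_i=0$ a.e. on $J$. So all the $c_i(s)$ vanish, and then (7) contradicts property 3.

Say that a switch $\varphi$ has *orientation* $\sigma\in\{+1,-1\}$ if, for all sufficiently small $h>0$, the set

$$\{z:\varphi'(z)=0,\ \varphi'(z+\sigma h)=1\} \tag{11}$$

has positive measure. A switch that is not concave has orientation $+1$. Otherwise (11), with $\sigma=1$, would be null along a sequence $h\downarrow0$. The corresponding difference quotients of $\varphi$ would then be nonincreasing, and $\varphi$ would be concave. Likewise, a switch that is not convex has orientation $-1$. In particular, every nontrivial switch has an orientation.

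Let $\varphi$ have orientation $\sigma$. It suffices to exclude a switch $\chi$ of orientation $-\sigma$, and a smooth section $\chi$.

Fix a small $h_0>0$. By (11) and Fubini's theorem, there is a short $K$ for which the pairs $(t,t')\in K^2$ with

$$\varphi'(t)=0,\qquad\varphi'(t')=1,\qquad0<\sigma(t'-t)<h_0 \tag{12}$$

form a set of positive measure. Since $\varphi$ is nondecreasing and 1-Lipschitz, and $\varphi'(t')=1$, these pairs satisfy $0<\sigma(\varphi(t')-\varphi(t))<h_0$.

We start a chain with $G^2_\varphi$, and follow its variation $(0,1-\varphi')$ through the later maps. Property 2 holds for every regular continuation, because the variation contains the factor $1-\varphi'$ while $\tau'$ contains the factor $\varphi'$.

*Case 1: $\chi$ is a switch of orientation $-\sigma$.* Add $s$ to the second coordinate and apply $G^1_\chi$. For each pair in (12), a set of $s$ of positive measure satisfies

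$$\chi'(\varphi(t)+s)=1,\qquad\chi'(\varphi(t')+s)=0.$$

For such $s$, the variation at $t$ is $(1,1)$, and $\tau'(t')=1$.

*Case 2: $\chi$ is smooth.* Apply $G^1_\chi$, followed by an exchange if $1-\chi'<0$. The gap is now $\omega\circ\varphi$, where $\omega'$ is positive and bounded. The variation at $t$ has a nonzero first component $a$. Next add $s$ to the second coordinate and apply $G^2_\varphi$. If $h_0$ is small enough, then for each pair in (12) a set of $s$ of positive measure satisfies

$$\varphi'(\omega(\varphi(t))+s)=0,\qquad\varphi'(\omega(\varphi(t'))+s)=1.$$

For such $s$, the variation at $t$ is $(a,a)$, and $\tau'(t')>0$.

In both cases the chain is regular for a.e. $s$. By Fubini's theorem, one such $s$ works for a set of pairs of positive measure. Properties 1–3 then all hold, which is a contradiction. ∎

### 3.4. Proof of the converse

The next lemma does not use the assumption on $\rho$.

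**Lemma 3.7.** *Condition M holds in each of the following cases:*

(i) *for some real $\theta$, all nontrivial sections are $\theta$-sections;*

(ii) *all sections are convex switches;*

(iii) *all sections are concave switches.*

*Proof.* Simple functions are dense in $\ell^\infty(U)$, and $V$ and $M_\theta$ are continuous. It is therefore enough to consider functions that are constant on the cells of a finite partition of $U$. Thus we may regard $V$ as a function on $\mathbb R^r$.

(i) If $\theta\ne0$, then $e^{\theta V(q)}$ is affine in each $e^{\theta q_i}$ separately, so it is a multiaffine polynomial in these variables. By A1 it is homogeneous of degree one, hence linear.

If $\theta=0$, then $V$ is a multiaffine polynomial. It is also affine in every direction $1_{\{i,j\}}$, so its mixed second derivatives vanish. Hence $V$ is affine. In either case $V$ commutes with $M_\theta$.

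(ii) Here $V$ is monotone. Put $c_i=\inf_q(V(q)-q_i)\in[-\infty,\infty)$, so that $V(q)\ge\max_i(q_i+c_i)$.

Let $q$ be a point of differentiability of $V$. The partial derivatives at $q$ lie in $\{0,1\}$ and sum to $1$; let the $i$th equal $1$. The section through $q$ in the direction $1_{\{j\ne i\}}$ has derivative $0$ at $0$. Being a convex switch, it is constant on $(-\infty,0]$.

For any $q'$ and all large $t$, we have $q'-q'_i+q_i\ge q-t1_{\{j\ne i\}}$. Consequently $V(q')-q'_i\ge V(q)-q_i$, which means that $V(q)=q_i+c_i$. Points of differentiability are dense, so $V(q)=\max_i(q_i+c_i)$ everywhere. This commutes with $M_\infty$.

(iii) Apply (ii) to the operators $q\mapsto-V(-q)$. ∎

Lemmas 3.4–3.7 prove Proposition 3.2.

*Proof of Theorem* 2.1(b). If M fails, Proposition 3.2 gives $\rho(n+3)\ge\rho(n)+1$ for all $n$. Hence $\rho(n)\ge\lfloor n/3\rfloor+1$, and (3) follows from Lemma 3.1.

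To prove (4), put

$$r=\lfloor k/2\rfloor,\qquad h=\lceil\log_2k\rceil,\qquad d=\lfloor(n-h)/3\rfloor+1.$$

We may assume that $d\ge2$. Take a chain of length at most $n-h$ with a map $\Gamma$ as in (6). In the last $n-h$ stages, run $r$ copies of this chain on disjoint pairs of states, with separate parameters $\xi^1,\dots,\xi^r$.

Since M fails, Lemma 3.7 provides a nontrivial section $\varphi$. Use the first $h$ stages to combine the $r$ second outputs through a binary tree of operations $(y,z)\mapsto y+\varphi(z-y)$. This defines a continuous function $\Psi:\mathbb R^r\to\mathbb R$.

The function $\Psi$ depends on each of its arguments. Indeed, the binary operation is nonconstant in either argument on any given nondegenerate interval, for a suitable value of the other argument. By A1, every subtree attains every real value, so the assertion follows by induction along the tree. By continuity, $\Psi$ does not have arbitrarily small nonzero periods in any one argument.

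Choose a subspace $X\subset\mathbb R^d$ of dimension $d-1$ such that $\Gamma'(0)\xi$ is a nonconstant vector for every nonzero $\xi\in X$. Let $(\xi^1,\dots,\xi^r)$ lie on the sphere of radius $\varepsilon$ in $X^r$, and put $\Delta^j=\Gamma(\xi^j)-\Gamma(-\xi^j)$. For small $\varepsilon$, all the $\Delta^j$ are $O(\varepsilon)$, and at least one of them is a nonconstant vector.

Suppose that this point and its antipode give the same $\Phi_n$. Feed the $j$th copy the input $(y_j,\,y_j+t_{l_j})$, with $y_j$ arbitrary. This shows that $(\Delta^1_{l_1},\dots,\Delta^r_{l_r})$ is a period of $\Psi$ for every choice of the indices $l_j$. Changing a single index yields a nonzero period of size $O(\varepsilon)$ in one argument, which is impossible for small $\varepsilon$.

Thus a summary separates all antipodal pairs on a sphere in $X^r$. The Borsuk–Ulam theorem gives $m(n,k)\ge r(d-1)$. ∎

## 4. Application to classes of sequential problems

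### 4.1. Control, games and inference

Let $U$ be finite, with at least two elements. By (5), condition M requires that the nontrivial sections be all $\theta$-sections with one $\theta$, or all convex switches, or all concave switches. Inspection of the sections shows that M fails, and hence that (3) and (4) hold, for any family containing the operators in one of the following items.

(i) *Markov decision processes:* the maximum and a nondegenerate expectation.

(ii) *Zero-sum games:* the maximum and the minimum.

(iii) *Marginal MAP inference on a chain, in the logarithmic domain:* the maximum and $\log\sum_ue^{q(u)}$.

(iv) *Regularized or risk-sensitive control:* the operators $\theta^{-1}\log\sum_ue^{\theta q(u)}$ for two different nonzero values of $\theta$, or one such operator and a nondegenerate expectation.

(v) *A single operator used at every stage:* for example the median of three values, or the quadratically smoothed maximum of [7].

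### 4.2. Number of operations

A large summary does not by itself imply a slow algorithm. For piecewise affine operators, however, we can also bound the running time. We use algebraic computation trees [18] with real constants, the four arithmetic operations, and three-way sign tests. The tree may be tailored to the system. Its inputs are the costs, and its outputs are all the values (1).

**Theorem 4.1.** *Let $U$ and $\mathcal V$ be finite, and let $k\ge3$. Suppose that every $V\in\mathcal V$ is monotone, satisfies A1, and is piecewise affine with finitely many polyhedral pieces.*

(a) *If M holds, every system of horizon $N$ is solved by a tree of depth $O(k|U|N)$.*

(b) *If M fails, the optimal depth for the worst system of horizon $N$ is $\Theta(N^2)$, with constants depending on $\mathcal V$ and $k$.*

*Proof.* (a) For finite $\theta\ne0$, an operator of the form (5) is piecewise affine only if it depends on a single coordinate. We may therefore take $\theta\in\{0,\pm\infty\}$. The two recursions and (2) then require $O(k|U|)$ operations per stage.

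(b) Solving the problems separately gives the upper bound. For the lower bound we use three states, whose values we call registers. All sections are piecewise affine with slopes in $[0,1]$. By Lemma 3.7, some section $\varphi$ has a breakpoint, with adjacent slopes $\lambda_-\ne\lambda_+$. Translates of sections are sections, so we may place the breakpoint at $0$, with $\varphi(0)=0$.

*A fold.* We construct a fixed block of stages that takes registers 1 and 2 from $(y,y+t)$ to a pair with gap $\mu_\pm t$ for small $\pm t\ge0$, where $\mu_-<0<\mu_+$.

Suppose first that some section has a slope $\lambda\in(0,1)$, and normalize that section to equal $\lambda t$ near $0$. Store $y+\varphi(t)$ in register 3. Then repeatedly replace register 1 or register 2 by their combination with weights $1-\lambda$ and $\lambda$. The pair has the form $(y+at,\,y+bt)$, and the intervals $[a,b]$ can be made to shrink to $(\lambda_-+\lambda_+)/2$. After finitely many steps, $a$ lies strictly between $\lambda_-$ and $\lambda_+$. Copy register 3 into register 2. The gap is now $(\lambda_\pm-a)t$. Exchange the two registers if necessary.

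Suppose instead that all sections are switches. By Lemma 3.7, there is a nonconcave one and a nonconvex one. Hence both $\max(0,t)$ and $\min(0,t)$ occur as sections near $0$. Store $y+\max(0,t)$ in register 3, put $y+\min(0,t)$ in register 1, and copy register 3 into register 2. The gap is $|t|$.

*Many pieces.* Let the fold be valid for $|t|\le r_1$. Put $\mu=\min(|\mu_-|,\mu_+)\le1$ and $r_{j+1}=\mu r_j/2$. Apply $n$ folds, subtracting $r_{j+1}$ from register 2 after the $j$th. At the $j$th step, each half of $[-r_j,r_j]$ contains an interval on which the gap is mapped affinely onto $[-r_{j+1},r_{j+1}]$.

Start from $(0,t)$. By induction, there are $2^n$ intervals in $[-r_1,r_1]$, with disjoint interiors, on which both output registers are affine in $t$. On each of them the difference of the two registers is nonconstant and vanishes at the midpoint. These differences are distinct affine functions. Therefore one of the two outputs, say $H(t)$, has at least $2^{n/2}$ distinct affine pieces. Use these blocks as the first $O(n)$ stages, and take the corresponding state as $x_0$.

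*Independent inputs.* Since M fails, $|U|\ge2$. So there are $V\in\mathcal V$ and $u_0\in U$ such that $q(u_0)-V(q)$ is nonconstant on some full-dimensional piece of $V$. Decreasing $r_1$ if necessary, and using A1, we obtain an affine family $q_z$, $|z|\le r_1$, with

$$V(q_z)=0,\qquad q_z(u_0)=z+\text{const}.$$

Append $n$ stages with operator $V$ and transitions $f_i(x,u)=x$. In the $j$th of them, give state 2 the cost $q_{z_j}$, and give the other states the cost $-V(0)$. Each of these stages acts as the identity unless its control is fixed. With a suitable terminal cost, fixing the control of the $j$th one at $u_0$ produces the value $H(z_j)$.

The costs are affine in $(z_1,\dots,z_n)$. The vector $(H(z_1),\dots,H(z_n))$ agrees on open boxes with at least $2^{n^2/2}$ distinct affine maps. In each box, some leaf of the tree is reached on a set of positive measure. The output at that leaf is a rational function of $z$, so it is identical to the affine map of the box.

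The tree thus has at least $2^{n^2/2}$ leaves, and its depth is at least $n^2/(2\log_23)$. The construction uses $O(n)$ stages, and idle stages fill out any larger horizon. ∎

In particular, for the Markov decision processes and games of §4.1(i) and (ii), solving the problems separately is optimal in this model up to a constant factor. The hard instances use costs whose precision grows with $N$. We make no claim about running time at fixed precision.

## 5. A look at discontinuous summaries and special systems

Some regularity of the summary is needed in Theorem 2.1, since a discontinuous map can pack many real numbers into one. If the summary is measured in bits, continuity can be dropped.

**Theorem 5.1.** *Suppose that A1 and A2 hold and that M fails, and fix $n\ge1$. There are a two-state system, a bounded set of costs and a finite set of functions $L$ with the following property. Any encoding of these costs from which the values $\Phi_n(L)$ can be recovered within $\varepsilon$ uses, in the worst case, at least*

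$$(\lfloor n/3\rfloor+1)\log_2(1/\varepsilon)-O(1)$$

*bits as $\varepsilon\to0$.*

*Proof.* Take $\Gamma$ from (6), with $d=\lfloor n/3\rfloor+1$. It is continuous and has an invertible derivative at $0$. By Brouwer's theorem, the image of the unit ball contains a ball. For some $c>0$ and all small $\varepsilon$, this ball contains at least $(c/\varepsilon)^d$ points at mutual distance greater than $2\varepsilon$ in the supremum norm. These points require distinct codewords. ∎

The converse is a worst-case statement over transition maps, and a particular system can behave better. Let $U=S$ and $f_i(x,u)=u$. Use at every stage the operator

$$V(q)=\mathrm E_\pi q+\lambda\operatorname{Var}_\pi q,$$

where $\pi$ is a nondegenerate probability vector and $\lambda\ne0$. This operator satisfies A1 and A2. It violates M, because it has a quadratic section. Nevertheless,

$$T_iL(x)=V(L)+V(g_i(x,\cdot))+2\lambda\operatorname{Cov}_\pi(g_i(x,\cdot),L).$$

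So $T_iL$ is the sum of the constant function $V(L)$ and an affine function of $L$. By A1 and induction, every $\Phi_n$ is a polynomial of degree at most two. Its coefficients form a summary of dimension at most $(k+1)(k+2)/2$.

We have not classified the operators that admit bounded summaries on a prescribed system. Nor do we know whether A2 can be weakened to continuity, or whether the constant $1/3$ in (3) is the best possible.
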